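# Sharp error bound exponents for an inertial Tseng algorithm for smooth quasimonotone variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we examine how far the strong convergence theorem of Kajola, Narain and Maharaj for a quasimonotone variational inequality and a demimetric fixed point problem can hold. The theorem is false as stated. For operators with a Lipschitz derivative and problems satisfying a Hölder error bound with exponent $\gamma$, we find two sharp thresholds.

If $\gamma<3/2$, their algorithm converges strongly to the announced limit in two cases: when some common solution is a Minty solution, and when the feasible set is bounded, the mapping is strictly pseudocontractive and the step sizes are small. At $\gamma=3/2$ both statements fail. For a suitable admissible viscosity sequence they fail for every step size, even with a real analytic operator and a firmly nonexpansive mapping in $\mathbb R^3$.

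A guarded version of the algorithm converges in both cases for all $\gamma<2$, with no restriction on the step sizes. The exponent $2$ is a barrier for every method. On the unit ball of $\mathbb R^m$ with a nonexpansive mapping, the number of evaluations needed is bounded independently of $m$ when $\gamma<2$, and can be exponential in $m$ when $\gamma=2$.

*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25, 65K15.

*Keywords:* Error bound, fixed point, lower bound, Minty solution, quasimonotone, variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) asks for $p\in C$ such that
$$\langle Ap,y-p\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$
Its solution set is denoted by $VI(C,A)$. A point $p\in C$ is a *Minty solution* if
$$\langle Ay,y-p\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$
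The Minty solutions form a closed convex set $S_D\subset VI(C,A)$. The two sets coincide when $A$ is pseudomonotone, but they may differ when $A$ is only quasimonotone.

The extragradient method of Korpelevich [5] and its one-projection variant due to Tseng [12] are usually analysed through the distance to a point of $S_D$. Ye and He [14] gave a projection method that converges in finite dimensions whenever $S_D\ne\emptyset$. Liu and Yang [6] proved weak convergence of a self-adaptive Tseng method for quasimonotone $A$ when $S_D\neq\emptyset$ and only finitely many zeros of $A$ in $C$ lie outside $S_D$. Wang, Liu and Yang [13] relaxed the finiteness condition. See [10] for a recent inertial variant.

Now let $T:H\to H$ have fixed point set $F(T)$, and consider the problem of finding a point of
$$\Gamma:=F(T)\cap VI(C,A). \tag{1.3}$$
Thong and Hieu [11] treated (1.3) for monotone $A$ by the viscosity technique of Moudafi [8]. Yin, Wu and Wen [15] obtained a weak convergence theorem for quasimonotone $A$.

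Recently, Kajola, Narain and Maharaj [4] proposed an inertial viscosity Tseng algorithm for quasimonotone $A$ and demimetric $T$. Their Theorem 3.7 asserts that, if $\Gamma\neq\emptyset$, the iterates converge strongly to $p^*=P_\Gamma f(p^*)$, where $f$ is the viscosity contraction. No Minty solution is assumed, but the proof of [4, Lemma 3.5] applies (1.2) to every $p\in\Gamma$. This step already fails in [4, Example 4.1]. There $C=[-1,1]$, $Ax=x^2$ on $C$ and $Tx=-2x$, so that $\Gamma=\{0\}$ and $S_D=\{-1\}$.

That example also suggests why the algorithm may still work: $A$ vanishes to second order at the common solution, while $I-T$ vanishes only to first order. In this work, we find the exact reach of this mechanism. Put
$$d(x)=\operatorname{dist}(x,\Gamma),\qquad r(x)=\|x-P_C(x-Ax)\|,\qquad R(x)=r(x)+\|x-Tx\|.$$
For $\gamma\ge1$, consider the following error bound, which becomes weaker as $\gamma$ grows.

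**(E$_\gamma$)** For every bounded set $B\subset H$ there is $c>0$ such that $R(x)\ge c\,d(x)^\gamma$ for all $x\in B$.

Our global convergence results need one of two further conditions.

**(G1)** $F(T)\cap S_D\ne\emptyset$.

**(G2)** $C$ is bounded and $T$ is strictly pseudocontractive.

For Lipschitz quasimonotone $A$ with a Lipschitz derivative, and parameters as in Assumption 3.2, we prove the following.

1. If $\gamma<3/2$, the algorithm of [4] converges strongly to $p^*$ under (G1), and also under (G2) when the step sizes are small (Theorem 3.10). The limit need not be a Minty solution, and $A$ may have a continuum of other zeros outside $S_D$.
2. Both assertions fail at $\gamma=3/2$ (Theorem 4.2). Moreover, there is a planar problem satisfying (G2) and (E$_\gamma$) for all $\gamma>3/2$ in which the iterates stay away from the unique common solution once the viscosity and inertial terms are small (Theorem 4.3).
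3. After one test is added to the algorithm, it converges to $p^*$ under (G1) or (G2) for all $\gamma<2$ and all step sizes (Theorem 3.10).
4. At $\gamma=2$ the point $p^*$ need not exist (Example 4.4). For nonexpansive $T$ and $C$ a Euclidean ball, the worst-case evaluation complexity changes at $\gamma=2$ from dimension-free to exponential in the dimension (Theorem 4.5).

Hölder error bounds were used by Borwein, Li and Tam [1] to obtain rates for averaged fixed point iterations. The idea that an error bound can compensate for mild expansiveness is developed by Luke, Thao and Tam [7]. Here we must also identify the viscosity limit without the Fejér inequality at that limit. We do this with a nonsmooth Lyapunov function. To our knowledge, the thresholds $3/2$ and $2$ are new.

Section 2 collects definitions and two elementary lemmas. Section 3 contains the convergence analysis. Section 4 gives the examples and the lower bound.

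## 2. Preliminaries

We write $s_+=\max\{s,0\}$. The metric projection is characterized by $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$. A mapping $T:H\to H$ is called

(a) *quasimonotone*, if $\langle Tx,y-x\rangle>0$ implies $\langle Ty,y-x\rangle\ge0$;

(b) *$\eta$-demimetric*, where $\eta<1$, if $F(T)\neq\emptyset$ and
$$\langle x-p,x-Tx\rangle\ge\tfrac{1-\eta}2\|x-Tx\|^2,\quad\forall x\in H,\ p\in F(T); \tag{2.1}$$

(c) *strictly pseudocontractive*, if $(1-\nu)I+\nu T$ is nonexpansive for some $\nu\in(0,1]$;

(d) *firmly nonexpansive*, if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$.

Every mapping $x\mapsto\varphi(x)e$, with $\varphi\ge0$ and $e$ a fixed vector, is quasimonotone. The $0$-demimetric mappings are the quasinonexpansive ones. The next lemma is well known.

**Lemma 2.1.** *If $T$ is $\eta$-demimetric, then $F(T)$ is closed and convex. For $z\in H$, $p\in F(T)$ and $\beta\ge0$,*
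$$\|(1-\beta)z+\beta Tz-p\|^2\le\|z-p\|^2-\beta(1-\eta-\beta)\|z-Tz\|^2.$$

*Proof.* A point $p$ that satisfies the inequality (2.1) for every $x$ is fixed, as one sees by taking $x=p$. Thus $F(T)$ is an intersection of closed half-spaces. The estimate follows by expanding the square. ∎

**Lemma 2.2.** *Let $a_n,b_n\ge0$ and $h_n>0$ satisfy $\sum h_n=\infty$, $b_n\to0$ and $b_n/h_n\to0$. Let $\gamma>0$ and $0<\rho\le\infty$. Suppose that $a_n\le\rho$ for infinitely many $n$, and that*
$$a_{n+1}\le a_n-h_na_n^\gamma+b_n$$
*for all large $n$ with $a_n\le\rho$. Then $a_n\to0$.*

*Proof.* Fix $0<\varepsilon<\rho/2$. For large $n$, the condition $\varepsilon\le a_n\le\rho$ implies $a_{n+1}\le a_n-h_n\varepsilon^\gamma/2$, and $a_n\le\varepsilon$ implies $a_{n+1}\le2\varepsilon$. Starting from a large index with $a_n\le\rho$, the sequence therefore reaches $[0,\varepsilon]$ and afterwards stays in $[0,2\varepsilon]$. ∎

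## 3. Main results

**Assumption 3.1.**

- (A1) $C\subset H$ is nonempty, closed and convex.
- (A2) $f:H\to H$ is a contraction with constant $\kappa\in[0,1)$.
- (A3) $T:H\to H$ is $\eta$-demimetric.
- (A4) $A:H\to H$ is quasimonotone, $L$-Lipschitz and Fréchet differentiable, and $A'$ is $M$-Lipschitz, where $L,M>0$.
- (A5) $\Gamma\ne\emptyset$.

We define $f$ and $T$ on all of $H$ because Tseng's iterates can leave $C$. We assume neither weak continuity of $A$ nor demiclosedness of $I-T$.

**Assumption 3.2.** Let $\theta>0$, $\lambda_1>0$ and $\mu\in(0,1)$, and suppose that

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\epsilon_n\ge0$ and $\epsilon_n/\alpha_n\to0$;
- (C3) $0<\underline\beta\le\beta_n\le\overline\beta<\min\{1,1-\eta\}$;
- (C4) $\delta_n\ge0$ and $\sum\delta_n<\infty$.

**Algorithm 3.3** ([4]). Choose $x_0,x_1\in H$. Let $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $s_n=\lambda_n$, and compute
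$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-s_nAw_n),\\
z_n=y_n-s_n(Ay_n-Aw_n),\\
t_n=(1-\beta_n)z_n+\beta_nTz_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)t_n,
\end{cases}\tag{3.1}$$
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\delta_n\Big\}.$$
A quotient with zero denominator is read as $+\infty$.

**Algorithm 3.4** (guarded version). Put
$$g(w)=\|w-P_Cw\|+\|P_Cw-TP_Cw\|,\qquad\tau_n=\alpha_n^{-1/3}.$$
Proceed as in Algorithm 3.3, but take $s_n=0$ whenever $\|Aw_n\|\le\tau_ng(w_n)$.

To treat the two algorithms together, we set $\tau_n=1$ for Algorithm 3.3. In both cases $\tau_n\ge1$, $\alpha_n\tau_n^2\to0$ and $\sum\tau_n^{-2}=\infty$.

We first describe the solutions that are not Minty solutions. The vanishing of $Ap$ below is a form of the alternative of Hadjisavvas and Schaible [3]. Related first-order conditions appear in [2].

**Lemma 3.5.** *Assume (A1) and (A4), and let $p\in VI(C,A)\setminus S_D$. Then $Ap=0$ and $A'(p)=0$. Consequently,*
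$$\|Ax\|\le\tfrac M2\|x-p\|^2,\quad\forall x\in H. \tag{3.2}$$

*Proof.* There is $y\in C$ with $\langle Ay,p-y\rangle>0$. By continuity, there is $\varrho>0$ such that $\langle Ay',x-y'\rangle>0$ whenever $\|x-p\|\le\varrho$ and $\|y'-y\|\le\varrho$. Quasimonotonicity gives $\langle Ax,x-y'\rangle\ge0$. Minimizing over $y'$, we obtain
$$\langle Ax,x-y\rangle\ge\varrho\|Ax\|\quad\text{for }\|x-p\|\le\varrho .$$
At $x=p$ the left side is nonpositive, so $Ap=0$. Now take $x=p\pm th$, divide by $t$ and let $t\downarrow0$. This gives $\pm\langle A'(p)h,p-y\rangle\ge\varrho\|A'(p)h\|$, so $A'(p)h=0$. Taylor's formula yields (3.2). ∎

**Lemma 3.6.** *Let Assumption 3.1 hold, and let (E$_\gamma$) hold at the points of $C$ for some $\gamma<2$. Put $K=C\cap F(T)$.*

(i) *$\Gamma$ is closed and convex.*

(ii) *If (G1) fails, then $\Gamma=K$ and $\|Ax\|\le\frac M2d(x)^2$ on $H$.*

(iii) *If (G1) fails and (G2) holds, then $\|x-Tx\|\ge c'd(x)^\gamma$ on $C$. The constant $c'>0$ depends only on $\gamma$, $M$, $\nu$, $\operatorname{diam}C$ and the error bound constant $c$ on $C$.*

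*Proof.* The set $\Gamma$ is closed by Lemma 2.1 and the continuity of $A$. Let $p\in\Gamma\setminus S_D$. Since $S_D$ is closed, for $x$ near $p$ the infimum defining $d(x)$ may be taken over $\Gamma\setminus S_D$. For such $x\in K$, Lemma 3.5 gives
$$c\,d(x)^\gamma\le R(x)\le\|Ax\|\le\tfrac M2d(x)^2 .$$
As $\gamma<2$, this forces $d(x)=0$ when $x$ is close enough to $p$. Hence $\Gamma\setminus S_D$ is both open and closed in $K\setminus S_D$. It follows that every connected subset of $K\setminus S_D$ that meets $\Gamma$ lies in $\Gamma$.

(i) Let $p,q\in\Gamma$ and $x\in[p,q]\subset K$. If $x\in S_D$, then $x\in\Gamma$. Otherwise, by convexity of $S_D$, one of the segments $[p,x]$ and $[x,q]$ misses $S_D$. That segment lies in $\Gamma$.

(ii) In this case $K\setminus S_D=K$ is connected, so $\Gamma=K$. Moreover, (3.2) holds for every $p\in\Gamma$.

(iii) For $x\in C$ we have $r(x)\le\|Ax\|$. By (ii), there is $d_0>0$ such that
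$$\|x-Tx\|\ge c\,d(x)^\gamma-\tfrac M2d(x)^2\ge\tfrac c2d(x)^\gamma\quad\text{if }x\in C,\ d(x)\le d_0 .$$
Now let $x\in C$ with $d:=d(x)>d_0$. Let $S=(1-\nu)I+\nu T$ be nonexpansive, and put
$$\varepsilon=\|x-Sx\|,\qquad q=P_\Gamma x,\qquad t=d_0/d,\qquad v=(1-t)q+tx .$$
Then $v\in C$, $d(v)=d_0$, $\|Sv-q\|\le td$ and $\|Sv-x\|\le(1-t)d+\varepsilon$. Therefore
$$\big(\tfrac{\nu c}2d_0^\gamma\big)^2\le\|Sv-v\|^2=(1-t)\|Sv-q\|^2+t\|Sv-x\|^2-t(1-t)d^2\le2d_0\varepsilon+\varepsilon^2 .$$
Thus $\varepsilon=\nu\|x-Tx\|$ is bounded below by a positive constant. Since $d\le\operatorname{diam}C$, the claim follows. ∎

When $\gamma<2$, Lemma 3.6 and the contraction principle give a unique point $p^*=P_\Gamma f(p^*)$. For either algorithm we write
$$d_n=d(w_n),\qquad e_n=\|w_n-y_n\|+\|z_n-Tz_n\|,\qquad\bar\mu=\tfrac{1+\mu}2,\qquad\Lambda=\lambda_1+\sum\delta_n .$$
The next lemma is the usual estimate for Tseng's method (see [4, 6, 12]), with the term of unknown sign retained.

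**Lemma 3.7.** *Under Assumptions 3.1 and 3.2, we have $\min\{\lambda_1,\mu/L\}\le\lambda_n\le\Lambda$, and $\lambda:=\lim\lambda_n$ exists. There is $n_0$ such that, for all $n\ge n_0$ and $p\in\Gamma$, we have $\|z_n-y_n\|\le\bar\mu\|w_n-y_n\|$ and*
$$\|t_n-p\|^2\le\|w_n-p\|^2-b\,e_n^2-2s_n\langle Ay_n,y_n-p\rangle, \tag{3.3}$$
*where $b=\frac12\min\{1-\bar\mu^2,\underline\beta(1-\eta-\overline\beta)\}$. Moreover,*
$$-2s_n\langle Ay_n,y_n-p\rangle\le s_nM(1+s_nL)^3\|w_n-p\|^3. \tag{3.4}$$

*Proof.* The claims about $\lambda_n$ follow from $\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+\delta_n$. Also $\|z_n-y_n\|\le\mu\lambda_n\lambda_{n+1}^{-1}\|w_n-y_n\|$, and $\lambda_n/\lambda_{n+1}\to1$.

The characterization of $P_C$ gives
$$\|y_n-p\|^2\le\|w_n-p\|^2-\|w_n-y_n\|^2-2s_n\langle Aw_n,y_n-p\rangle .$$
Substitute this into the identity
$$\|z_n-p\|^2=\|y_n-p\|^2-2s_n\langle Ay_n-Aw_n,y_n-p\rangle+\|z_n-y_n\|^2$$
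and apply Lemma 2.1 to obtain (3.3).

If $p\in S_D$, the left side of (3.4) is nonpositive. Otherwise (3.4) follows from (3.2), because $p=P_C(p-s_nAp)$ implies $\|y_n-p\|\le(1+s_nL)\|w_n-p\|$. ∎

For the rest of this section, Assumptions 3.1 and 3.2 and (E$_\gamma$) are in force, with
$$\gamma<\tfrac32\ \text{ for Algorithm 3.3},\qquad\gamma<2\ \text{ for Algorithm 3.4}. \tag{3.5}$$
If $\{x_n\}$ is bounded, then so are the other sequences in (3.1), and
$$\|w_n-x_n\|\le\epsilon_n=o(\alpha_n),\qquad\|x_{n+1}-t_n\|=O(\alpha_n). \tag{3.6}$$

**Lemma 3.8.** *Suppose that $\{x_n\}$ is bounded. There is $c_1>0$ such that*
$$b\,e_n^2\ge2c_1\tau_n^{-2}d_n^{2\gamma},\quad\forall n\ge n_0. \tag{3.7}$$
*Furthermore, for every $N\ge1$ there is $\varrho_N>0$ with the following property. If $n\ge n_0$, $d_n\le\varrho_N$, $v\in\Gamma$ and $\|w_n-v\|\le Nd_n$, then*
$$\|t_n-v\|^2\le\|w_n-v\|^2-c_1\tau_n^{-2}d_n^{2\gamma}. \tag{3.8}$$

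*Proof.* Suppose first that $s_n=\lambda_n$. The vector $\lambda_n^{-1}(w_n-y_n)-Aw_n$ is normal to $C$ at $y_n$, so
$$y_n=P_C\big(y_n+\lambda_n^{-1}(w_n-y_n)-Aw_n\big).$$
Since $P_C$ is nonexpansive,
$$r(y_n)\le(\lambda_n^{-1}+L)\|w_n-y_n\|. \tag{3.9}$$
The function $r$ is Lipschitz, so $R(z_n)=O(e_n)$. Also $d_n\le d(z_n)+2\|w_n-y_n\|$. Using (E$_\gamma$) at $z_n$, boundedness and $\gamma\ge1$, we get $d_n^\gamma=O(e_n)$.

Next, for every $n$ we have $R(P_Cw_n)\le\|Aw_n\|+(1+L)g(w_n)$ and $d_n\le d(P_Cw_n)+\|w_n-P_Cw_n\|$. Hence, for some $c_2>0$,
$$c_2d_n^\gamma\le g(w_n)+\|Aw_n\|. \tag{3.10}$$
If $s_n=0$, then $e_n=g(w_n)$ and the right side of (3.10) is at most $2\tau_ne_n$. This proves (3.7).

For Algorithm 3.3, (3.4) bounds the last term of (3.3), with $p=v$, by $\Lambda M(1+\Lambda L)^3N^3d_n^3$. Since $2\gamma<3$, this is at most $c_1d_n^{2\gamma}$ when $d_n$ is small, and (3.8) follows.

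For Algorithm 3.4, that term is nonpositive if $v\in S_D$. If $v\notin S_D$, then $\|Aw_n\|\le\frac M2N^2d_n^2$ by (3.2). Since $\gamma<2$, this is at most $\frac{c_2}2d_n^\gamma$ when $d_n$ is small. Then (3.10) gives $\|Aw_n\|\le g(w_n)$, so $s_n=0$ and the term vanishes. ∎

Inequality (3.8) concerns only solutions close to $w_n$. Nevertheless, it determines the limit.

**Proposition 3.9.** *If $\{x_n\}$ is bounded and $\liminf d(x_n)=0$, then $x_n\to p^*$ strongly.*

*Proof.* Apply (3.8) with $N=1$ and $v=P_\Gamma w_n$. By (3.6),
$$d(x_{n+1})^2\le d(x_n)^2-c_1\tau_n^{-2}d(x_n)^{2\gamma}+O(\alpha_n)$$
for all large $n$ with $d(x_n)\le\varrho_1/2$. Lemma 2.2 gives $d(x_n)\to0$. The same instance of (3.8) gives $\|t_n-w_n\|\le2d_n$ for large $n$, so $t_n-x_n\to0$.

Fix $\sigma>0$ and define
$$V(x)=\tfrac12\|x-p^*\|^2+\sigma d(x).$$
We claim that $V(t_n)\le V(w_n)$ for large $n$. If $d_n=0$, then $t_n=w_n$. Otherwise put
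$$q=P_\Gamma w_n,\qquad v=\frac{\sigma q+d_np^*}{\sigma+d_n},\qquad Q(x)=\tfrac12\|x-p^*\|^2+\frac\sigma{2d_n}\big(\|x-q\|^2+d_n^2\big).$$
Since $d(x)\le\|x-q\|$, we have $V\le Q$, with equality at $w_n$. Moreover, $Q(x)$ differs from $\frac12(1+\sigma/d_n)\|x-v\|^2$ by a constant. By convexity $v\in\Gamma$, and
$$\|w_n-v\|\le\big(1+\|q-p^*\|/\sigma\big)d_n\le Nd_n$$
with $N$ independent of $n$. Thus (3.8) gives $Q(t_n)\le Q(w_n)$ for large $n$, which proves the claim.

Let $D_1=\sup_n\|f(x_n)-t_n\|$. Then
$$V(x_{n+1})\le V(t_n)+\alpha_n\langle t_n-p^*,f(x_n)-t_n\rangle+\sigma D_1\alpha_n+\tfrac12D_1^2\alpha_n^2 .$$
The inner product differs by $o(1)$ from $\langle x_n-p^*,f(x_n)-x_n\rangle$. Since $\langle f(p^*)-p^*,P_\Gamma x_n-p^*\rangle\le0$,
$$\begin{aligned}\langle x_n-p^*,f(x_n)-x_n\rangle&\le-(1-\kappa)\|x_n-p^*\|^2+\|f(p^*)-p^*\|\,d(x_n)\\&=-2(1-\kappa)V(x_n)+o(1).\end{aligned}$$
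Together with $V(t_n)\le V(w_n)\le V(x_n)+o(\alpha_n)$, this yields
$$V(x_{n+1})\le\big(1-2(1-\kappa)\alpha_n\big)V(x_n)+\sigma D_1\alpha_n+o(\alpha_n).$$
Apply Lemma 2.2 to $\big(V(x_n)-\frac{\sigma D_1}{2(1-\kappa)}\big)_+$. We obtain $\limsup\|x_n-p^*\|^2\le\sigma D_1/(1-\kappa)$. Since $\sigma>0$ is arbitrary, $x_n\to p^*$. ∎

**Theorem 3.10.** *Let Assumptions 3.1 and 3.2 and (E$_\gamma$) hold. In each of the following cases, $\{x_n\}$ converges strongly to $p^*=P_\Gamma f(p^*)$ from any starting points.*

(a) *Algorithm 3.3 is used, $\gamma<3/2$, and (G1) holds.*

(b) *Algorithm 3.3 is used, $\gamma<3/2$, (G2) holds, and $\lim\lambda_n<\bar\lambda$. Here $\bar\lambda>0$ depends only on the problem $(A,C,T)$ and on $\gamma,\mu,\eta,\underline\beta,\overline\beta$. In particular, $\Lambda<\bar\lambda$ suffices.*

(c) *Algorithm 3.4 is used, $\gamma<2$, and (G1) or (G2) holds.*

*Proof.* We verify the hypotheses of Proposition 3.9.

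*Case 1: (G1) holds.* Take $p\in F(T)\cap S_D$. By (3.3), for large $n$,
$$\|t_n-p\|^2\le\|w_n-p\|^2-be_n^2. \tag{3.11}$$
Hence
$$\|x_{n+1}-p\|\le(1-(1-\kappa)\alpha_n)\|x_n-p\|+\alpha_n\|f(p)-p\|+\epsilon_n,$$
and $\{x_n\}$ is bounded. Now (3.6), (3.7) and (3.11) give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tau_n^{-2}\big(2c_1d_n^{2\gamma}-o(1)\big).$$
Since $\sum\tau_n^{-2}=\infty$, we conclude that $\liminf d_n=0$.

*Case 2: (G1) fails and (G2) holds.* Let $D=\operatorname{diam}C$ and $p\in\Gamma$. For $n\ge n_0$,
$$\|t_n-p\|\le\|z_n-p\|\le D+\bar\mu(\|w_n-p\|+D).$$
Thus $\|x_{n+1}-p\|\le(\bar\mu+\alpha_n)\|x_n-p\|+2D+o(1)$. So $\{x_n\}$ is bounded, and for large $n$,
$$\|w_n-p\|\le D_2:=1+\frac{2D}{1-\bar\mu}.$$

For Algorithm 3.4, Lemma 3.6(iii) at $P_Cw_n$ gives $d_n^\gamma=O(g(w_n))$. By Lemma 3.6(ii), $\|Aw_n\|=O(g(w_n))$. Since $\tau_n\to\infty$, eventually $s_n=0$. Then (3.11) holds, and we finish as in Case 1.

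For Algorithm 3.3, note that $I-T$ is $(2/\nu)$-Lipschitz. Lemma 3.6(iii) therefore gives $c'd(y_n)^\gamma\le(2/\nu)e_n$. For large $n$ we also have $d_n\le d(y_n)+\|w_n-y_n\|$ and $\|w_n-y_n\|\le D+D_2$. Hence $be_n^2\ge2c_3d_n^{2\gamma}$ for large $n$, where $c_3>0$ is independent of the step sizes and of the run. Choose $\bar\lambda>0$ such that
$$\bar\lambda M(1+\bar\lambda L)^3D_2^{3-2\gamma}\le c_3 .$$
If $\lambda<\bar\lambda$, then (3.3) and (3.4) at $P_\Gamma w_n$ give
$$d(x_{n+1})^2\le d(x_n)^2-c_3d_n^{2\gamma}+O(\alpha_n)$$
for large $n$. Again $\liminf d_n=0$. ∎

**Remark 3.11.** Example 4.1 of [4] satisfies (E$_1$) and (G2), but not (G1). It is covered by parts (b) and (c). Algorithm 3.4 uses none of the constants $L,M,c,\gamma$, and does not need to know whether (G1) holds.

## 4. Examples and lower bounds

We now show that both exponents in (3.5) are sharp. We identify $\mathbb R^2$ with $\mathbb C$. The first lemma constructs firmly nonexpansive mappings that are almost pure rotations on a sparse sequence of annuli.

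**Lemma 4.1.** *Let $\rho_1=10^{-4}$ and $\rho_{k+1}=\rho_k^2$. Let either $\ell_k=1$ for all $k$, or $\ell_k=k$ for all $k$, and put $\omega_k=\sqrt{\rho_k}/\ell_k$. There are numbers $\Omega_k\in[\omega_k,2\omega_k]$ and a firmly nonexpansive mapping $J:\mathbb C\to\mathbb C$ with the following properties.*

(i) *$|u-Ju|\le|u|/10$ for all $u$.*

(ii) *On each bounded set, $|u-Ju|\ge c|u|^\gamma$ for some $c>0$. This holds for $\gamma=3/2$ if $\ell_k=1$, and for every $\gamma>3/2$ if $\ell_k=k$.*

(iii) *$|Ju-(1-i\Omega_k)u|\le8\rho_k^2/\ell_k^2$ whenever $\rho_k/8\le|u|\le\rho_k$.*

*Proof.* For $s=|u|$, put $t=\min\{1,(s-1)_+\}$ and
$$B_1(u)=(3t/s+it^2)u,\qquad B_1(0)=0.$$
This continuous mapping vanishes on the unit disc. In the polar frame, its derivative is
$$\begin{pmatrix}3&-t^2\\t^2+2st&3t/s\end{pmatrix}\quad(1<s<2),\qquad\begin{pmatrix}0&-1\\1&3/s\end{pmatrix}\quad(s>2).$$
Both matrices have norm at most $7$. Their symmetric parts are positive semidefinite, because $9t/s\ge s^2t^2$ for $1<s<2$. Integrating along segments, we see that $B_1$ is monotone and $7$-Lipschitz.

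Define
$$B(u)=\sum_{k\ge1}\omega_k\rho_{k+1}B_1(u/\rho_{k+1}),\qquad\Omega_k=\sum_{j\ge k}\omega_j .$$
Then $B$ is monotone and $\frac1{10}$-Lipschitz, and $B(0)=0$. Its resolvent $J=(I+B)^{-1}$ is everywhere defined and firmly nonexpansive. For $v=Ju$ we have $|v|\le|u|$ and $u-v=B(v)$. This gives (i), and hence $|v|\ge\frac9{10}|u|$.

Every term of $B(v)$ has a nonnegative component along $iv$. Hence $|B(v)|\ge\omega_k|v|$ whenever $|v|\ge2\rho_{k+1}$. In particular, $|B(v)|\ge\omega_1|v|$ for $|v|\ge2\rho_2$, and
$$|B(v)|\ge\frac{|v|^{3/2}}{\sqrt2\,\ell_k}\quad\text{for }2\rho_{k+1}\le|v|\le2\rho_k.$$
Since $k=O(\rho_k^{-\varepsilon})$ for each $\varepsilon>0$, (ii) follows.

In (iii), we have $2\rho_{k+1}\le|v|\le\rho_k$. The terms of $B(v)$ with index below $k$ vanish, and the others have $t=1$. So $u=(1+i\Omega_k)v+E$ with $|E|\le3\rho_k^2\Omega_k$. Using $3\rho_k\le\Omega_k$, we obtain
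$$|v-(1-i\Omega_k)u|\le\Omega_k^2\rho_k+3\rho_k^2\Omega_k\le2\Omega_k^2\rho_k\le8\rho_k^2/\ell_k^2 .\qquad∎$$

For the endpoint $\gamma=3/2$, take $H=\mathbb C\times\mathbb R$ and
$$C=\{|u|\le1\}\times[-1,1],\qquad A(u,\xi)=(0,\varphi(u)),\qquad\varphi(u)=\frac{|u|^2}{1+|u|^2},\qquad f\equiv(1,0). \tag{4.1}$$
The operator $A$ is real analytic and satisfies (A4).

**Theorem 4.2.** *For the data (4.1) there are two mappings $T$ with $T(C)\subset C$, each satisfying Assumption 3.1, (E$_{3/2}$) and (G1), for which $\Gamma=\{0\}\times[-1,1]$ and $p^*=0$. Write $x_n=(u_n,\xi_n)$ for the iterates of Algorithm 3.3.*

(a) *The first mapping is quasinonexpansive but discontinuous. For all parameters satisfying Assumption 3.2 and all starting points,*
$$\limsup\xi_n\le-\min\{\lambda,\tfrac12\}<0.$$

(b) *The second mapping is firmly nonexpansive, so (G2) holds as well. There is a sequence $\{\alpha_n\}$ satisfying (C1) such that $x_n\not\to p^*$ for all remaining parameters satisfying Assumption 3.2 and all starting points.*

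*Proof.* In both parts $T(u,\xi)=(T_0u,\xi)$, where $|T_0u|\le|u|$ for all $u$ and $|u-T_0u|\ge c|u|^{3/2}$ on bounded sets. Then $T$ is $0$-demimetric, $T(C)\subset C$, $\Gamma=\{0\}\times[-1,1]$ and $p^*=0$. The point $(0,-1)$ lies in $F(T)\cap S_D$. Finally, (E$_{3/2}$) holds because
$$d(x)\le|u|+\operatorname{dist}(x,C)\le|u|+r(x).$$

The first components of $y_n$ and $z_n$ coincide. Call them $\tilde u_n$. Then
$$u_{n+1}=\alpha_n+(1-\alpha_n)\big((1-\beta_n)\tilde u_n+\beta_nT_0\tilde u_n\big). \tag{4.2}$$
For $n\ge2$ we have $|u_n|\le1$, and so $|\tilde u_n-u_n|\le\epsilon_n$. By Lemma 2.1, there is $c_4>0$ such that
$$|u_{n+1}|^2\le|u_n|^2-c_4|u_n|^3+O(\alpha_n). \tag{4.3}$$
Lemma 2.2 gives $u_n\to0$. Thus, for large $n$, the projection does not change the first component of $w_n$. Hence $z_n=y_n$, $\xi_{n+1}\in[-1,1]$ and
$$\xi_{n+1}\le(1-\alpha_n)\max\{-1,\ \xi_n-\lambda_n\varphi(u_n)\}+o(\alpha_n). \tag{4.4}$$

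(a) Write $u=u'+iu''$. Put $h(s)=s|s|/(1+s^2)$, and let $\operatorname{sg}(s)$ equal $1$ for $s\ge0$ and $-1$ otherwise. Define $T_0=I-G$, where
$$G(u)=\tfrac12h(u')+\tfrac i2\Big(u''+\operatorname{sg}(u'')\sqrt{u'h(u')}\Big).$$
Since $h(s)^2\le sh(s)$, we have
$$|G(u)|^2\le u'h(u')+(u'')^2\le2\langle G(u),u\rangle,\qquad2|G(u)|\ge|u''|+\sqrt{u'h(u')}.$$
So $T_0$ has the two required properties.

The real part of (4.2) reads
$$u'_{n+1}=u'_n-\tfrac12\beta_nh(u'_n)+\alpha_n+o(\alpha_n).$$
Let $\sigma=\min\{\lambda,1/2\}$. Since $\varphi(u_n)\ge\beta_nh(u_n')$, and $\lambda_n\ge\sigma/2$ for large $n$,
$$\lambda_n\varphi(u_n)\ge\sigma(u'_n-u'_{n+1}+\alpha_n)+o(\alpha_n).$$
Put $\zeta_n=\xi_n-\sigma u'_n+\sigma$. If the maximum in (4.4) equals $-1$, then $\zeta_{n+1}<0$ for large $n$. Otherwise, the last inequality and $u_n\to0$ give $\zeta_{n+1}\le(1-\alpha_n)\zeta_n+o(\alpha_n)$. By Lemma 2.2, $(\zeta_n)_+\to0$, which proves (a).

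(b) Let $T_0=J$ with $\ell_k=1$. For $j\ge1$, let $a_j$ be the smallest of the numbers $\rho_k/2$ that is at least $\rho_1/(2j)$. Then $a_j\to0$ and $\sum a_j=\infty$. Put $n_j=2^j$, and define
$$\alpha_{n_j}=a_j,\qquad\alpha_n=2^{-n}\ \text{ for all other }n.$$
This sequence satisfies (C1).

Summing (4.3) over $n_{j-1}<n<n_j$ shows that $|u_n|^3=O(2^{-j})$ for some $n$ in this range. From that index to $n_j$, the quantity $|u_n|^2$ increases by at most $O(2^{-n_{j-1}})$. Hence $|u_{n_j}|=O(2^{-j/3})=o(a_j)$, and (4.2) gives $|u_{n_j+1}|=(1+o(1))a_j$.

For large $j$, as long as $n_j<n<n_{j+1}$ and $a_j/2\le|u_n|\le3a_j/2$, Lemma 4.1(iii) shows that $|u_n|$ changes by $O(a_j^2)$ per step. Since $1/a_j=o(2^j)$, there is $c_5>0$ such that $|u_n|\ge a_j/2$ for at least $c_5/a_j$ of these indices. Consequently, there is $\sigma\in(0,1)$ such that
$$\sum_{n_j<n<n_{j+1}}\lambda_n\varphi(u_n)\ge\sigma a_j\quad\text{for all large }j.$$
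At $n=n_j$, (4.4) gives $\xi_{n_j+1}\le(1-a_j)\xi_{n_j}+o(a_j)$. Iterating (4.4) over the rest of the block, whose $\alpha_n$ sum to $o(a_j)$, we obtain
$$\xi_{n_{j+1}}\le\max\{-1,\ (1-a_j)\xi_{n_j}-\sigma a_j\}+o(a_j).$$
Lemma 2.2, applied to $(\xi_{n_j}+\sigma)_+$, gives $\limsup_j\xi_{n_j}\le-\sigma$. Thus $x_n\not\to0$. ∎

Both problems satisfy the hypotheses of [4, Theorem 3.7], so that theorem is false as stated. In these examples the iterates approach $\Gamma$ but miss $p^*$. Beyond the exponent $3/2$, they need not approach $\Gamma$ at all.

**Theorem 4.3.** *Let $C$ be the closed unit disc in $\mathbb C$. There are $A$ satisfying (A4) and a firmly nonexpansive $T$ such that $\Gamma=\{0\}$, (E$_\gamma$) holds for every $\gamma>3/2$, and the following is true.*

*Fix $r_0>0$ and any $\theta,\mu,\lambda_1,\{\beta_n\},\{\delta_n\}$ as in Assumption 3.2. There is $\varepsilon>0$ such that Algorithm 3.3 satisfies $\inf_{n\ge1}|x_n|>0$ whenever $|x_1|\ge r_0$, $f(\mathbb C)\subset C$ and $\sup_n(\alpha_n+\epsilon_n)\le\varepsilon$.*

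*Proof.* Let $T=J$ with $\ell_k=k$. Choose a nondecreasing function $\phi$ with Lipschitz derivative such that $\phi(s)=(s_+)^2$ for $s\le1/4$ and $\phi$ is constant on $[1/2,\infty)$. Put $Ax=-\phi(\operatorname{Re}x)$. Then (A4) holds. Lemma 4.1(ii) gives $\Gamma=\{0\}$ and the error bounds.

We first show that
$$|z_n|\ge\min\{|w_n|,\tfrac12\}. \tag{4.5}$$
If the projection defining $y_n$ is inactive, then $z_n=w_n+\lambda_n\phi(\operatorname{Re}y_n)$. The added number is nonnegative and vanishes when $\operatorname{Re}w_n\le0$, so $|z_n|\ge|w_n|$. Otherwise $|y_n|=1$ and
$$z_n=y_n+\lambda_n\big(\phi(\operatorname{Re}y_n)-\phi(\operatorname{Re}w_n)\big).$$
There are three cases.

- If $|\operatorname{Re}y_n|\le1/2$, then $|\operatorname{Im}z_n|\ge1/2$.
- If $\operatorname{Re}y_n>1/2$, then $\operatorname{Re}z_n\ge\operatorname{Re}y_n$.
- If $\operatorname{Re}y_n<-1/2$, then $\operatorname{Re}w_n<0$ and $z_n=y_n$.

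This proves (4.5).

Take $k$ large and write $\rho=\rho_k$, $\Omega=\Omega_k$ and $\varepsilon=\rho^3$. The symbols $O$ and $o$ now refer to $k\to\infty$, uniformly in $n$ and in the run. Note that $\Omega^2=o(\rho)$ and $\rho=o(\Omega)$. By (4.5) and Lemma 4.1(i),
$$|x_n|\ge\rho/2\quad\Longrightarrow\quad|x_{n+1}|\ge\tfrac9{10}(1-\varepsilon)(\rho/2-\varepsilon)-\varepsilon\ge\rho/3. \tag{4.6}$$

Suppose next that $\rho/4\le|x_n|\le3\rho/4$. The projection is inactive, and Lemma 4.1(iii) gives
$$x_{n+1}=e^{-i\beta_n\Omega}\big(x_n+\lambda_n(\operatorname{Re}x_n)_+^2\big)+o(\rho^2).$$
Writing $x_n=|x_n|e^{i\psi_n}$, we obtain
$$|x_{n+1}|=|x_n|+\lambda_n|x_n|^2(\cos\psi_n)_+^3+o(\rho^2),\qquad\psi_{n+1}=\psi_n-\beta_n\Omega+O(\rho).$$
Thus the angle decreases by an amount between $\underline\beta\Omega/2$ and $2\Omega$.

Let $N=\lceil8\pi/(\underline\beta\Omega)\rceil$, and suppose that $\rho/3\le|x_n|\le\rho/2$. During the next $N$ steps the modulus changes by $O(\rho^2/\Omega)=o(\rho)$, so it remains in $[\rho/4,3\rho/4]$. The angle makes at least two full turns, so its cosine is at least $1/2$ for at least $1/(2\Omega)$ of these steps. Hence
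$$|x_{n+N}|\ge|x_n|+\frac{\min\{\lambda_1,\mu/L\}}{256}\cdot\frac{\rho^2}\Omega-o\Big(\frac{\rho^2}\Omega\Big)>|x_n|. \tag{4.7}$$

By (4.6) and (4.7), every index with $|x_n|\ge\rho/3$ is followed by a later such index, and the modulus is at least $\rho/4$ in between. Taking $k$ so large that also $\rho\le r_0$, we obtain $|x_n|\ge\rho/4$ for all $n\ge1$. ∎

By Theorem 3.10(c), Algorithm 3.4 converges to $p^*$ on all three problems above. We turn to the exponent $2$, where the obstruction no longer depends on the algorithm.

**Example 4.4.** Take the operator of [4, Example 4.1], which comes from [6]. It is given by $Ax=x^2$ on $C=[-1,1]$ and $Ax=2|x|-1$ elsewhere. Let $T=I$, so that $\Gamma=\{-1,0\}$. We have $r(x)=x^2$ near $0$ and $r(x)=|x+1|$ near $-1$, so (E$_2$) holds. For $f(x)=-(3+x)/5$, we find $P_\Gamma f(0)=-1$ and $P_\Gamma f(-1)=0$. Thus $\Gamma$ is not convex, and the equation $p=P_\Gamma f(p)$ has no solution.

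Uniqueness of the common solution does not remove the obstruction. Let $\mathcal P_m(\gamma,c)$ be the class of problems (1.3) in which

- $C$ is the closed unit ball of $\mathbb R^m$,
- $A$ satisfies (A4) with $L=M=1$,
- $T$ is nonexpansive and $\Gamma\ne\emptyset$,
- $R(x)\ge c\,d(x)^\gamma$ on $C$.

A *query* at $x\in\mathbb R^m$ returns $Ax$, $A'(x)$ and $Tx$.

**Theorem 4.5.**

(a) *Let $1\le\gamma<2$ and $c>0$. There is a deterministic method which, for every problem in $\mathcal P_m(\gamma,c)$ and every $\varepsilon\in(0,1)$, finds $x$ with $d(x)\le\varepsilon$ in $O(\varepsilon^{-2\gamma})$ queries. The implied constant depends only on $\gamma$ and $c$. The method does not use $A'$.*

(b) *Let $0<c\le1/2000$. Suppose that a randomized method makes at most $N$ queries and, for every problem in $\mathcal P_m(2,c)$, finds $x$ with $d(x)\le1/4$ with probability at least $1/2$. Then $N\ge2^{m-1}-1$. This remains true when $\Gamma$ is a singleton and $T$ is a known metric projection.*

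*Proof.* (a) Run (3.1) twice for $N$ steps, with $x_1=0$, $\alpha_n=\theta_n=0$ and $\beta_n=1/2$. Use $s_n\equiv1/2$ in the first run and $s_n\equiv0$ in the second. Return the point $y_n$ with the smallest value of $R$. In both runs $\|z_n-y_n\|\le\frac12\|w_n-y_n\|$, so the computation in Lemma 3.7 gives (3.3) for all $n$, with $b=1/8$.

If (G1) holds, the first run satisfies $\sum e_n^2\le8$, and (3.9) gives $R(y_n)\le4e_n$.

If (G1) fails, consider the second run. It satisfies $\sum e_n^2\le8$ and $\|y_n-Ty_n\|\le e_n$. By Lemma 3.6(ii), (iii) and $d(y_n)\le2$,
$$R(y_n)\le\tfrac12d(y_n)^2+e_n\le(1+1/c')e_n ,$$
where $c'$ depends only on $\gamma$ and $c$.

In either case the output has $R=O(N^{-1/2})$. The error bound then gives $d=O(N^{-1/(2\gamma)})$.

(b) We use the classical device of a hidden perturbation (see [9]). Let $T$ be the projection onto $\frac12C$, and fix a unit vector $e$. For $p\in\frac12C$, put
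$$A_px=\tfrac1{500}\,\chi\big(16\|x-p\|^2\big)e,\qquad\chi(s)=1-(1-s)_+^3 .$$
This operator is quasimonotone. Its first two derivatives have norms at most $24/500$ and $480/500$. Every fixed point of $T$ is interior to $C$, so $\Gamma=\{p\}$.

Let $x\in C$. If $\|x\|\le3/4$, then $\chi(s)\ge\min\{s,1\}$ gives
$$r(x)=\|A_px\|\ge\|x-p\|^2/2000.$$
If $\|x\|>3/4$, then $\|x-Tx\|>1/4\ge\|x-p\|^2/2000$. So the problem belongs to $\mathcal P_m(2,c)$.

Choose $p$ uniformly in $\frac12C$, and fix the random choices of the method. Run the method for at most $N$ queries against the constant operator $e/500$. The queries and the output form a set of at most $N+1$ points, independent of $p$. If $p$ is at distance greater than $1/4$ from all of them, the method receives the same answers on $A_p$ and fails.

A ball of radius $1/4$ contains $p$ with probability at most $2^{-m}$. Averaging over the random choices of the method gives $1/2\le(N+1)2^{-m}$, which proves (b). ∎
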